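\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\toP}{\xrightarrow{\Pr}}

\title{Sub-Gaussian Bounds and Normal Limits for Singular Vectors of an Arbitrary Matrix under Gaussian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A deterministic matrix with a simple largest singular value is observed with independent standard normal noise in its entries. We multiply the error of the leading left singular vector by the cosine between the true and estimated right singular vectors. The resulting vector is sub-Gaussian with exactly the covariance given by first-order perturbation theory, whatever the dimensions, the rank, and the size of the gap. The remainder of the first-order expansion obeys a similar bound, and both bounds extend to leading subspaces, the first with a factor of four. Next, for any simple positive singular value, we give an explicit necessary and sufficient condition for the estimated singular pair to stay positively correlated with the true pair. Under this condition we find the limiting overlaps and prove that every deterministic linear form of the error is asymptotically normal. We also obtain bounds for symmetric matrices and for Gaussian sample covariance matrices. The finite-sample bounds follow from an inequality for Gaussian measure that holds for every convex function.
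\end{abstract}

\noindent\textbf{Keywords:} random matrices; singular vectors; linear forms; sub-Gaussian vectors; small gaps.

\medskip
\noindent\textbf{Mathematics Subject Classification 2020:} 60B20; 60E15; 15A18; 62H25.

\section{Introduction}

An estimated singular vector is often used through its linear forms, such as one factor loading or the difference between two loadings. First-order perturbation theory says that the error in such a form is normal and gives its variance. The usual justification requires the norm of the noise to be small compared with the gap between singular values \cite{DK,Wedin}, which excludes weak factors and factors of similar strength.

Vianna \cite{Vianna} studies a rank-one signal over all of its possible sizes. When the ratio of rows to columns tends to $c$, and under a fourth-order tail condition, the largest rescaled squared error tends to $c\vee\sqrt c$. First-order theory predicts $c$, so it understates the error when $c<1$. We ask whether some form of the first-order prediction holds at every size, for every signal matrix, and in each direction separately.

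Earlier results on linear forms restrict the signal. Koltchinskii and Xia \cite{KX} need a gap of the order of the noise norm. Smaller gaps are treated in \cite{LCPC,Agterberg}, for signals of low rank and under conditions with logarithmic factors. Zhong \cite{Zhong} allows a symmetric signal of full rank, under a condition on all its gaps and with a loss of $\sqrt{\log N}$. Norm bounds for small gaps are given in \cite{OVW,TV,LWW}. When the estimate is inconsistent, overlaps and fluctuations are known for fixed rank \cite{Paul,BGN,BDW}, and overlaps are known for outliers separated from a convergent spectrum \cite{Capitaine}. For sample covariance matrices, see \cite{Anderson,KLN,DLH}. Several of these works allow noise that is not Gaussian.

We assume Gaussian noise and let the signal be arbitrary, apart from a nonzero gap. Our first theorem says that the error of the leading left singular vector, weighted by one cosine, is sub-Gaussian with the first-order covariance and constant one. It also bounds the remainder of the expansion in every direction and every norm. Our second theorem determines exactly when a singular pair is recovered with correlation bounded away from zero, and proves a normal limit for all linear forms of the error throughout that range. The gap may diverge arbitrarily slowly relative to a single noise entry. We end with symmetric matrices and sample covariance matrices. Our bounds concern one signal at a time, whereas \cite{Vianna} takes the supremum over sizes for a single draw of the noise. We do not address estimation of the variances.

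The starting identity is the commutation relation behind the $\sin2\theta$ theorem of \cite{DK}. The new observation is that it writes the error as $\ip{Z}{\cK\nabla h(Z)}$, with $h$ convex and $\cK$ skew, and that the map $z\mapsto z-\cK\nabla h(z)$ never decreases volume. Nonlinear changes of Gaussian variables are classical \cite{UZ}, and the second-moment form of our inequality is related to the second-order Stein formula \cite{BZ}. In one step we follow the singular values along a matrix Brownian motion, as in \cite{ABB,LM}.

\section{Preliminaries}

\subsection{Matrix model and assumptions}

Let $S$ be a deterministic real $N\times m$ matrix, let $Z$ have independent standard normal entries, and put
\[
 A:=S+Z,\qquad S=\sum_{j\le N\wedge m}\sigma_ju_jv_j^\top,\qquad
 A=\sum_{j\le N\wedge m}\hat\sigma_j\hat u_j\hat v_j^\top .
\]
These are singular value decompositions in decreasing order, and the vectors are completed to orthonormal bases. We set $\sigma_0=\infty$, $\sigma_j=0$ for $j>N\wedge m$, and $v_j=0$ for $j>m$. The same conventions apply to the singular values $\sigma_j(M)$ of any matrix $M$. Almost surely, $\hat\sigma_1,\dots,\hat\sigma_{N\wedge m}$ are distinct and positive. We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean or Frobenius inner product and norm, and $C$ for absolute constants.

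For $a\le N\wedge m$, define the gap
\[
 \delta_a(M):=\min\{\sigma_{a-1}(M)-\sigma_a(M),\ \sigma_a(M)-\sigma_{a+1}(M)\}.
\]
It is $2$-Lipschitz. Where $\delta_a(A)>0$, the function $\sigma_a(\cdot)$ is smooth, with gradient $\hat u_a\hat v_a^\top$. Its Hessian $H$ is given by the usual second-order perturbation formula. It satisfies $H=\Pi H\Pi$, where $\Pi$ is the orthogonal projection onto
\[
 \{f\hat v_a^\top+\hat u_ag^\top:\ f\perp\hat u_a,\ g\perp\hat v_a\},
\]
and its eigenvalues on this space are
\begin{equation}
 (\hat\sigma_a\pm\hat\sigma_j)^{-1}\quad(j\ne a,\ j\le N\wedge m),
 \qquad \hat\sigma_a^{-1}\quad(|N-m|\text{ times}).
 \label{eq:hessian}
\end{equation}
In particular, $\|H\|_\op\le1/\delta_a(A)$.

We use two standard probabilistic facts. By the Gaussian Poincar\'e inequality, an $L$-Lipschitz function of $Z$ has variance at most $L^2$. Also, for probability measures $\mu,\nu$ and any event $\Omega$,
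\begin{equation}
 \nu(\Omega)\le\frac{\mathrm{KL}(\nu\,\|\,\mu)+\log2}{\log(1/\mu(\Omega))}.
 \label{eq:entropy}
\end{equation}

\subsection{Singular vectors and the error}

Let $\mathcal I$ be either $\{1,\dots,k\}$ with $\sigma_k>\sigma_{k+1}$, or $\{a\}$ with $\delta_a(S)>0$. The symbol $\sum_{i,j}$ denotes a sum over $i\in\mathcal I$ and $j\in\{1,\dots,N\}\setminus\mathcal I$. Put
\[
 O:=\sum_{i\in\mathcal I}u_iv_i^\top,\qquad
 \hat O:=\sum_{i\in\mathcal I}\hat u_i\hat v_i^\top,\qquad
 \rho:=\|\hat O-O\|_\op .
\]
The error and its first-order approximation are
\[
 \cE:=\sum_{i,j}(u_j^\top\hat Ov_i)\,u_jv_i^\top,\qquad
 G:=\sum_{i,j}\frac{\sigma_i\,u_j^\top Zv_i+\sigma_j\,u_i^\top Zv_j}{\sigma_i^2-\sigma_j^2}\,u_jv_i^\top .
\]
For a deterministic matrix $B$, let $b_{ji}:=u_j^\top Bv_i$. Then $\ip BG$ is centered normal with variance
\[
 s^2(B):=\sum_{i,j}b_{ji}^2\,\frac{\sigma_i^2+\sigma_j^2}{(\sigma_i^2-\sigma_j^2)^2}.
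\]

When $\mathcal I=\{a\}$, write
\[
 \alpha:=u_a^\top\hat u_a,\qquad\beta:=v_a^\top\hat v_a,
\]
and choose the common sign of $(\hat u_a,\hat v_a)$ so that $\alpha\ge0$. For $x\perp u_a$ and $B=xv_a^\top$, we have $\ip B\cE=\beta\,x^\top\hat u_a$. So $\cE$ represents the component of $\hat u_a$ orthogonal to $u_a$, weighted by the cosine on the right side.

\section{Main results}

The first theorem holds in every dimension and assumes only that the gap is not zero.

\begin{theorem}
\label{thm:finite}
Let $\mathcal I=\{1,\dots,k\}$ with $\sigma_k>\sigma_{k+1}$. Put $\omega_1=1$, and $\omega_k=4$ for $k\ge2$. For every deterministic $B$,
\begin{align}
 \E\exp\ip B\cE&\le\exp\{\omega_ks^2(B)/2\},\label{eq:main}\\
 \E\exp\{\ip B{\cE-G}-2\rho^2s^2(B)\}&\le1.\label{eq:remainder}
\end{align}
Consequently, for every seminorm $\|\cdot\|_\star$ on $\R^{N\times m}$ and every $\eta>0$,
\begin{equation}
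 \E\|\cE\|_\star\le C\,\E\|G\|_\star,\qquad
 \E\big[\|\cE-G\|_\star\mathbf 1\{\rho\le\eta\}\big]\le C\eta\,\E\|G\|_\star .
 \label{eq:norms}
\end{equation}
If $k=1$ and $q:=\E[\alpha\beta]$, then
\begin{equation}
 (1-q)^2s^2(B)\le\E\ip B{\cE-G}^2\le4(1-q)s^2(B).
 \label{eq:two-sided}
\end{equation}

Conversely, suppose that the entries of $Z$ are instead independent copies of a variable that has mean zero and variance one and is not normal. Then, for $N=2$ and $m=k=1$, there is an $S$ for which \eqref{eq:main} fails for every value of $\omega_1$.
\end{theorem}

\begin{remark}
By \eqref{eq:two-sided}, the first-order expansion of the leading vector has vanishing relative mean square error if and only if $\alpha\beta\toP1$. The condition is the same in every direction with $s(B)>0$. It holds for $\theta S$ as $\theta\to\infty$, so $\omega_1=1$ is the best possible constant. We do not claim that the constant $4$ is best possible.
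\end{remark}

\begin{remark}
The model of \cite{Vianna} is $S=\sqrt m\,\theta u_1v_1^\top$, with error $\mathcal L(\theta)=\theta^2(1-\alpha^2)$. For Gaussian noise, \eqref{eq:main} and \eqref{eq:two-sided} give, in every dimension,
\[
 \sup_{\theta>0}\E[\beta^2\mathcal L(\theta)]=\frac{N-1}m .
\]
For small $c$, the limit of $\mathcal L(\theta)$ itself comes close to $\sqrt c$ \cite{Vianna}. Hence the weight $\beta$ cannot be removed from \eqref{eq:main}, even with a larger absolute constant.
\end{remark}

The second theorem concerns a sequence of models in which $N$, $m$, $S$, and $a$ vary arbitrarily, subject to $\delta_a(S)>0$. Define
\[
 p:=\sum_{\substack{j\le N\\j\ne a}}\frac{\sigma_a^2}{(\sigma_a^2-\sigma_j^2)^2},\qquad
 p':=\sum_{\substack{j\le m\\j\ne a}}\frac{\sigma_a^2}{(\sigma_a^2-\sigma_j^2)^2},\qquad
 r:=\sum_{\substack{j\le N\wedge m\\j\ne a}}\frac{\sigma_j^2}{(\sigma_a^2-\sigma_j^2)^2}.
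\]

\begin{theorem}
\label{thm:limit}
The following conditions are equivalent.
\begin{enumerate}
\item[(i)] There is an $\varepsilon>0$ such that $\Pr\{\alpha\beta\ge\varepsilon\}\to1$.
\item[(ii)] $\delta_a(S)\to\infty$, the sequence $p+p'$ is bounded, and $\limsup(r+\sqrt{pp'})<1$.
\end{enumerate}
If they hold, then
\begin{equation}
 \alpha^2-\frac{(1-r)^2-pp'}{1-r+p}\toP0,\qquad
 \beta^2-\frac{(1-r)^2-pp'}{1-r+p'}\toP0 .
 \label{eq:overlaps}
\end{equation}
Moreover, with $\gamma:=(1-r+p')/(1-r+p)$, every deterministic sequence of nonzero vectors $x\perp u_a$ satisfies
\begin{equation}
 \Bigg(\sum_{j\le N,\ j\ne a}(x^\top u_j)^2\,\frac{\gamma\sigma_a^2+\sigma_j^2}{(\sigma_a^2-\sigma_j^2)^2}\Bigg)^{-1/2}
 x^\top\hat u_a\xrightarrow{d}\mathcal N(0,1).
 \label{eq:clt}
\end{equation}
\end{theorem}

\begin{remark}
For square matrices $\gamma=1$, so under (ii) the first-order variance is correct even when $\hat u_a$ is inconsistent. In the rank-one model with fixed $\theta$ and $N/m\to c$, we have $r=0$, $p\to c/\theta^2$, and $p'\to1/\theta^2$. Condition (ii) is then the known threshold $\theta>c^{1/4}$ of \cite{BGN}, and $c\gamma$ tends to the error curve $c(1+\theta^2)/(c+\theta^2)$ used in \cite{Vianna}.
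\end{remark}

\subsection{An inequality for convex functions}

If a random vector $X$ is independent of a standard normal vector $Z$, then $\exp\{\ip ZX-\|X\|^2/2\}$ has mean one. The next lemma shows that the mean is at most one for a class of vectors that depend on $Z$.

\begin{lemma}
\label{lem:convex}
Let $Z$ be standard normal in $\R^d$, let $h:\R^d\to\R$ be convex, and let $\cK$ be a linear map with $\cK^\top=-\cK$. Put $X:=\cK\nabla h(Z)$. Then
\begin{equation}
 \E\exp\{\ip ZX-\|X\|^2/2\}\le1 .
 \label{eq:convex}
\end{equation}
If $h$ is also Lipschitz, then, for every $w\in\R^d$,
\begin{equation}
 \E\ip ZX^2\le\E\|X\|^2,\qquad \E[\ip ZX\ip Zw]=\ip{\E X}w .
 \label{eq:moments}
\end{equation}
\end{lemma}

\begin{proof}
Assume first that $h$ is smooth, with positive definite Hessian $H$, and let $\Phi(z):=z-\cK\nabla h(z)$. Suppose that $\Phi(z)=\Phi(z')$, and put $g:=\nabla h(z)-\nabla h(z')$. Then $z-z'=\cK g$, so $\ip{z-z'}g=0$. Strict convexity forces $z=z'$. Thus $\Phi$ is injective.

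The Jacobian determinant of $\Phi$ is
\[
 \det(I-\cK H)=\det(I-H^{1/2}\cK H^{1/2})\ge1 .
\]
Indeed, $H^{1/2}\cK H^{1/2}$ is real and skew, so its nonzero eigenvalues form pairs $\pm\mathrm i\mu$, and each pair contributes $1+\mu^2$. If $\varphi$ is the standard normal density, the left side of \eqref{eq:convex} therefore equals
\[
 \int\varphi(\Phi(z))\,dz\le\int\varphi(\Phi(z))\det D\Phi(z)\,dz=\int_{\Phi(\R^d)}\varphi\le1 .
\]

For general $h$, convolve with a smooth nonnegative kernel of radius $\epsilon$ and add $\epsilon\|z\|^2$. The gradients converge to $\nabla h$ almost everywhere as $\epsilon\to0$, and Fatou's lemma gives \eqref{eq:convex}.

If $h$ is Lipschitz, then $X$ is bounded. Apply \eqref{eq:convex} to $t\cK$. Its left side is a smooth function of $t$ with a maximum at zero, and its second derivative there is $\E\ip ZX^2-\E\|X\|^2$. This proves the first claim in \eqref{eq:moments}. The distributional divergence of $\cK\nabla h$ is $\sum\cK_{ij}\partial_i\partial_jh=0$. Testing it against $\ip zw\varphi(z)$ proves the second claim.
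\end{proof}

\subsection{From convex functions to singular vectors}

For either type of set $\mathcal I$, and for a given $B$, define the skew matrices
\[
 K_1:=\sum_{i,j}\frac{b_{ji}\sigma_i}{\sigma_i^2-\sigma_j^2}(u_ju_i^\top-u_iu_j^\top),\qquad
 K_2:=\sum_{i,j}\frac{b_{ji}\sigma_j}{\sigma_i^2-\sigma_j^2}(v_jv_i^\top-v_iv_j^\top).
\]
The map $\cK M:=K_1M-MK_2$ is skew for the Frobenius inner product.

\begin{lemma}
\label{lem:identity}
We have
\begin{equation}
 \ip B\cE=\ip Z{\cK\hat O},\qquad\ip BG=\ip Z{\cK O}.
 \label{eq:identity}
\end{equation}
For every matrix $M$ and all unit vectors $f,g$,
\begin{equation}
 \begin{gathered}
 \|\cK M\|\le2s(B)\|M\|_\op,\qquad\|\cK M\|\le\sqrt2\,s(B)\|M\|,\\
 \|\cK(fg^\top)\|^2=\|K_1f\|^2+\|K_2g\|^2\le s^2(B).
 \end{gathered}
 \label{eq:K-bounds}
\end{equation}
\end{lemma}

\begin{proof}
Let $M=\sum_l\mu_lu_lv_l^\top$, with $\mu_l=0$ for $l>N\wedge m$. Multiplying out gives
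\begin{equation}
 \cK M=\sum_{i,j}\frac{b_{ji}}{\sigma_i^2-\sigma_j^2}
 \big[(\sigma_i\mu_i-\sigma_j\mu_j)u_jv_i^\top+(\sigma_j\mu_i-\sigma_i\mu_j)u_iv_j^\top\big].
 \label{eq:diagonal}
\end{equation}
The choice $M=O$ proves the second identity in \eqref{eq:identity}. The choice $M=S$ gives $\cK S=\sum_{i,j}b_{ji}u_jv_i^\top$. The matrices $\hat OA^\top$ and $A^\top\hat O$ are symmetric, so $\ip A{\cK\hat O}=0$. Hence
\[
 \ip B\cE=\ip{\cK S}{\hat O}=-\ip S{\cK\hat O}=\ip Z{\cK\hat O}.
\]

By construction, $\|K_1\|^2+\|K_2\|^2=2s^2(B)$, which gives the first bound in \eqref{eq:K-bounds}. The nonzero singular values of a real skew matrix occur in pairs, so $\|K_1\|_\op^2+\|K_2\|_\op^2\le s^2(B)$. This gives the second bound. It also gives the third, because the two terms in $\cK(fg^\top)=K_1fg^\top+f(K_2g)^\top$ are orthogonal.
\end{proof}

\begin{proof}[Proof of the inequalities in Theorem~\ref{thm:finite}]
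The sum of the $k$ largest singular values is a norm. Therefore $h(Z):=\sum_{i\le k}\sigma_i(S+Z)$ is convex and Lipschitz, and $\nabla h(Z)=\hat O$ almost surely. By \eqref{eq:K-bounds}, $\|\cK\hat O\|^2\le\omega_ks^2(B)$. Thus \eqref{eq:main} follows from \eqref{eq:convex} and \eqref{eq:identity}.

The function $h(Z)-\ip OZ$ is also convex. For this function,
\[
 X=\cK(\hat O-O),\qquad\ip ZX=\ip B{\cE-G},\qquad\|X\|\le2\rho\,s(B).
\]
So \eqref{eq:convex} gives \eqref{eq:remainder}.

Apply these two bounds to multiples of $B$ and use Markov's inequality. For $t>0$,
\[
 \Pr\{|\ip B\cE|>2t\,s(B)\}\le2e^{-t^2/2},\qquad
 \Pr\{|\ip B{\cE-G}|>2\eta t\,s(B),\ \rho\le\eta\}\le2e^{-t^2/2}.
\]
Generic chaining and the majorizing measure theorem \cite[Chapter~2]{Talagrand} give the following comparison. If a random matrix $Y$ satisfies $\Pr\{|\ip BY|>t\,s(B)\}\le2e^{-t^2/2}$ for all $B$ and $t$, then $\E\sup_{B\in T}\ip BY\le C\,\E\sup_{B\in T}\ip BG$ for every bounded symmetric set $T$. Every seminorm is such a supremum, so \eqref{eq:norms} follows.

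Now let $k=1$. Then $\E\|\hat O-O\|^2=2(1-q)$, and the upper bound in \eqref{eq:two-sided} follows from \eqref{eq:moments} and \eqref{eq:K-bounds}.

For the lower bound, note that reflecting $u_l$ and $v_l$ together preserves the law of $A$. Hence $\E\hat O=\sum_lq_lu_lv_l^\top$, with $q_1=q$. Here $q_l$ is the derivative of $\E h$ with respect to the coefficient $\sigma_l$ of $S$. As a function of that coefficient, $\E h$ is smooth, convex, and even, so $q_l\ge0$. By \eqref{eq:moments} and \eqref{eq:diagonal},
\[
 \E[\ip B\cE\ip BG]=\ip{\cK\E\hat O}{\cK O}
 =q\,s^2(B)-\sum_{j=2}^{N\wedge m}\frac{2b_{j1}^2\sigma_1\sigma_jq_j}{(\sigma_1^2-\sigma_j^2)^2}\le q\,s^2(B).
\]
Thus $\E[\ip B{G-\cE}\ip BG]\ge(1-q)s^2(B)$, and the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{remark}
For $\mathcal I=\{a\}$ with $a\ge2$, the matrix $\hat O$ is the difference of the gradients of $\sum_{i\le a}\sigma_i(A)$ and $\sum_{i<a}\sigma_i(A)$. Apply Lemma~\ref{lem:convex} to each function and use the Cauchy--Schwarz inequality. This gives \eqref{eq:main} with $16$ in place of $\omega_k$.
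\end{remark}

\subsection{The normal limit}
\label{subsec:normal}

In this subsection and the next, $\mathcal I=\{a\}$, and we drop the index $a$ from $u,v,\hat u,\hat v$, and $\delta$. Where $\delta(M)>0$, put $R(M):=\nabla\sigma_a(M)$ and $w(M):=u^\top R(M)v$. Thus $R(A)=\hat u\hat v^\top$ and $w(A)=\alpha\beta$.

\begin{lemma}
\label{lem:gap}
Condition (i) implies that $\delta(A)\toP\infty$ and $\delta(S)\to\infty$.
\end{lemma}

\begin{proof}
The law of $A+tuv^\top$ has relative entropy $t^2/2$ with respect to that of $A$. By \eqref{eq:entropy},
\begin{equation}
 \sup_{|t|\le T}\Pr\{w(A+tuv^\top)<\varepsilon\}\to0\qquad\text{for every fixed }T.
 \label{eq:shift}
\end{equation}
The function $t\mapsto\sigma_a(A+tuv^\top)$ is $1$-Lipschitz. Almost surely, its derivative equals $w(A+tuv^\top)$ for almost every $t$. Rank-one interlacing, \eqref{eq:shift}, and Fubini's theorem give
\[
 \hat\sigma_{a-1}\ge\sigma_a(A+Tuv^\top)\ge\hat\sigma_a+\varepsilon T-o_\Pr(1),\qquad
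 \hat\sigma_{a+1}\le\sigma_a(A-Tuv^\top)\le\hat\sigma_a-\varepsilon T+o_\Pr(1).
\]
Since $T$ is arbitrary, $\delta(A)\toP\infty$.

Suppose that $\delta(S)$ is bounded along a subsequence. Then there are bounded $t$ and indices $j\in\{a-1,a+1\}$ with $\sigma_a+t=\sigma_j$. Put $A':=A+tuv^\top$. If $\sigma_j=0$, left multiplication by $I-2uu^\top$ preserves the law of $A'$ and reverses the sign of $w(A')$, contrary to \eqref{eq:shift}.

If $\sigma_j>0$, the law of $A'$ is invariant under equal rotations of the planes spanned by $u,u_j$ and by $v,v_j$. Fix a finite $\varepsilon/2$-net of the unit circle in the first plane. By \eqref{eq:shift}, with probability tending to one, the $a$-th left singular vector of $A'$ has inner product at least $\varepsilon$ in absolute value with every point of the net. This is impossible, since it is orthogonal to some point of the circle.
\end{proof}

When the observed gap is large, the Jacobian in Lemma~\ref{lem:convex} is close to one and the inequality is nearly an equality. The next lemma uses this and does not need convexity.

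\begin{lemma}
\label{lem:normal}
Consider a sequence of maps $X:\R^d\to\R^d$, where $d$ may vary, with $\|X\|\le1$ and with Lipschitz constants tending to zero. Suppose that $\E\|X(Z)\|^2\to\tau^2$, and that, for every fixed $t$, $\det(I-tDX)\to1$ uniformly outside null sets. Then $\|X(Z)\|^2\toP\tau^2$, and $Y:=\ip Z{X(Z)}$ converges to $\mathcal N(0,\tau^2)$ in distribution and in second moment.
\end{lemma}

\begin{proof}
The first claim follows from the Poincar\'e inequality. For fixed $t$, the map $z\mapsto z-tX(z)$ is eventually a bi-Lipschitz bijection. Changing variables gives
\[
 \E\exp\{tY-t^2\|X(Z)\|^2/2\}\to1 .
\]
The same statement at $2t$ shows that $e^{tY}$ is bounded in $L^2$. Hence $\E e^{tY}\to e^{t^2\tau^2/2}$ for every $t$, which proves the second claim.
\end{proof}

\begin{lemma}
\label{lem:large-gap}
If $\delta(A)\toP\infty$, then the variances of $\alpha^2$, $\beta^2$, and $\alpha\beta$ tend to zero. If (i) holds, then so do (ii), \eqref{eq:overlaps}, and \eqref{eq:clt}.
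\end{lemma}

\begin{proof}
Choose deterministic $L\to\infty$ with $\Pr\{\delta(A)\ge2L\}\to1$. Put
\[
 \chi:=\min\{1,(\delta/L-1)_+\},\qquad F:=\chi R,
\]
with $F=0$ where $\delta\le L$. Almost everywhere, $DF=\chi H+R\otimes\nabla\chi$, so $F$ is $3/L$-Lipschitz. Also $\chi(A)=1$ with probability tending to one. Apply the Poincar\'e inequality to
\[
 u^\top FF^\top u=\chi^2\alpha^2,\qquad v^\top F^\top Fv=\chi^2\beta^2,\qquad u^\top Fv=\chi\alpha\beta .
\]
This proves the first claim.

Now assume (i). By Lemma~\ref{lem:gap}, the first claim applies. Take $B=xv^\top$, scaled so that $s(B)=1$. Then $K_1=yu^\top-uy^\top$ and $K_2=zv^\top-vz^\top$, where
\[
 y:=\sum_{j\ne a}\frac{\sigma_a\,x^\top u_j}{\sigma_a^2-\sigma_j^2}u_j,\qquad
 z:=\sum_{j\ne a}\frac{\sigma_j\,x^\top u_j}{\sigma_a^2-\sigma_j^2}v_j,\qquad\|y\|^2+\|z\|^2=1 .
\]
Let $X(Z):=\cK F(S+Z)$. By Lemma~\ref{lem:identity}, $X$ is $5/L$-Lipschitz, $\|X\|\le1$, and
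\begin{equation}
 \ip ZX=\chi\beta\,x^\top\hat u,\qquad
 \|X\|^2=\chi^2\big[\alpha^2\|y\|^2+\beta^2\|z\|^2+(y^\top\hat u)^2+(z^\top\hat v)^2\big].
 \label{eq:field}
\end{equation}

We check the determinant condition of Lemma~\ref{lem:normal}. Let $f\perp\hat u$ and $g\perp\hat v$. Since $K_1\hat u\perp\hat u$ and $K_2\hat v\perp\hat v$,
\[
 \Pi\cK(f\hat v^\top+\hat ug^\top)=\Pi\big(K_1f\hat v^\top+\hat u(K_2g)^\top\big).
\]
Both $K_1$ and $K_2$ have rank at most two, so $\Pi\cK\Pi$ has rank at most four. Because $H=\Pi H\Pi$, for fixed $t$ we obtain
\[
 \det(I-t\chi\cK H)=\det(I-t\chi\,\Pi\cK\Pi\,H)=1+O(1/L).
\]
The remaining part of $DX$ has rank at most one and norm $O(1/L)$. It changes the determinant by another factor $1+O(1/L)$, as required.

The last two terms in \eqref{eq:field} are negligible. Indeed, reflecting $u$ and $v$ together preserves the law of $A$ and reverses the signs of
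\[
 u^\top FF^\top y=\chi^2\alpha\,y^\top\hat u,\qquad u^\top Fz=\chi\alpha\,z^\top\hat v .
\]
These variables therefore have mean zero, and their variances tend to zero by the Poincar\'e inequality. Under (i), both $\alpha$ and $\beta$ are at least $\varepsilon$ with probability tending to one. Hence $y^\top\hat u\toP0$ and $z^\top\hat v\toP0$.

Put $\bar\alpha^2:=\E\alpha^2$ and $\bar\beta^2:=\E\beta^2$. Lemma~\ref{lem:normal}, applied along subsequences, shows that
\begin{equation}
 \frac{\chi\beta\,x^\top\hat u}{(\bar\alpha^2\|y\|^2+\bar\beta^2\|z\|^2)^{1/2}}\to\mathcal N(0,1)
 \label{eq:preliminary-clt}
\end{equation}
in distribution and in second moment. The ratio does not depend on the length of $x$. Since the sequence $x$ is arbitrary and $\chi$ does not depend on it, the second moments converge uniformly in $x$. Summing over $x=u_j$, $j\ne a$, gives
\[
 \E[\chi^2\beta^2(1-\alpha^2)]=(1+o(1))(\bar\alpha^2p+\bar\beta^2r).
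\]
The same argument for $A^\top$ gives this relation with $(\alpha,\beta,p)$ replaced by $(\beta,\alpha,p')$. The left sides are at most one, so $p,p',r$ are bounded. Using the first claim and dividing by $\bar\alpha^2\bar\beta^2$, we find
\[
 \frac{1-r}{\bar\alpha^2}=1+\frac p{\bar\beta^2}+o(1),\qquad
 \frac{1-r}{\bar\beta^2}=1+\frac{p'}{\bar\alpha^2}+o(1).
\]
Thus $\liminf(1-r)>0$. Substituting each equation into the other gives
\[
 (1-r)^2-pp'=\bar\alpha^2(1-r+p)+o(1)=\bar\beta^2(1-r+p')+o(1).
\]
This proves \eqref{eq:overlaps} and $\limsup(r+\sqrt{pp'})<1$. With Lemma~\ref{lem:gap}, it proves (ii). Finally, $\beta/\bar\beta\toP1$ and $\bar\alpha^2/(\gamma\bar\beta^2)\to1$, so \eqref{eq:preliminary-clt} implies \eqref{eq:clt}.
\end{proof}

\subsection{Sufficiency of the explicit condition}

It remains to show that (ii) implies (i). We add the noise gradually and show that the gap stays open.

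For a matrix $M$ with $\delta(M)>0$, write $\varsigma:=\sigma_a(M)$. Let $(\lambda_b)$ list the numbers $\pm\sigma_j(M)$ for $j\ne a$, $j\le N\wedge m$, together with $|N-m|$ zeros. Put
\[
 d_b:=\varsigma-\lambda_b,\qquad\bar d_b:=\varsigma+\lambda_b,\qquad
 \Psi_\ell:=\varsigma^{-\ell}+\sum_bd_b^{-\ell}\quad(\ell=2,4).
\]
The list $(\bar d_b)$ is a permutation of $(d_b)$, and $\delta^{-4}\le\Psi_4\le\delta^{-2}\Psi_2$. The functions $\Psi_\ell$ are smooth on $\{\delta>0\}$, because the sum over $b$ is a contour integral of the trace of the resolvent of the symmetric dilation of $M$. Let $\Delta$ denote the Laplacian in the entries of $M$.

\begin{lemma}
\label{lem:laplacian}
On $\{\delta>0\}$, for $\ell=2,4$,
\[
 \Delta\Psi_\ell\le C\Psi_2\Psi_\ell,\qquad|\Delta w+\Psi_2w|\le3\delta^{-2},\qquad\|\nabla w\|\le\delta^{-1}.
\]
\end{lemma}

\begin{proof}
By continuity, we may assume that the singular values are distinct and positive. Taking traces in \eqref{eq:hessian} gives
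\[
 \Delta\varsigma=\sum_c\frac1{d_c},\qquad
 \Delta\lambda_b=\sum_{c:\,|\lambda_c|\ne|\lambda_b|}\frac1{d_c-d_b}-\frac1{d_b}+\frac1{\bar d_b}.
\]
For a zero in the list, both sides of the second formula vanish. Since $d_c+\bar d_c=2\varsigma$, we have $\Delta\varsigma=\varsigma\sum_c(d_c\bar d_c)^{-1}$, so $|\Delta\varsigma|\le\varsigma\Psi_2$. It follows that $\Delta(\varsigma^{-\ell})\le C\Psi_2\Psi_\ell$. Next,
\[
 \Delta\sum_bd_b^{-\ell}=\ell(\ell+1)\sum_bd_b^{-\ell-2}\|\nabla d_b\|^2-\ell\sum_bd_b^{-\ell-1}(\Delta\varsigma-\Delta\lambda_b),
\]
where $\|\nabla d_b\|^2\le2$. If $|\lambda_b|\ne|\lambda_c|$, the ordered pairs $(b,c)$ and $(c,b)$ together contribute
\[
 \frac\ell{d_bd_c}\cdot\frac{d_b^{1-\ell}-d_c^{1-\ell}}{d_c-d_b}=\ell\sum_{l=2}^{\ell}d_b^{-l}d_c^{-(\ell+2-l)}
\]
to the last term. The total over these pairs is at most $C\Psi_2\Psi_\ell$, because $(\sum_b|d_b|^{-3})^2\le\Psi_2\Psi_4$. Pairs of zeros contribute a nonpositive amount. By H\"older's inequality, all other terms add up to at most $C\sum_bd_b^{-\ell-2}\le C\Psi_2\Psi_\ell$. This proves the first bound.

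Since $w=\ip{uv^\top}{\nabla\varsigma}$, differentiating the formula for $\Delta\varsigma$ gives
\[
 \Delta w=-\sum_cd_c^{-2}\big(w-\ip{uv^\top}{\nabla\lambda_c}\big).
\]
The Cauchy--Schwarz inequality gives $\sum_c|\ip{uv^\top}{\nabla\lambda_c}|\le2$, and $\varsigma^{-2}|w|\le\delta^{-2}$. This proves the second bound. The third follows from $\nabla w=H(uv^\top)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
By Lemma~\ref{lem:large-gap}, it suffices to derive (i) from (ii). Replacing $S$ by $S/\sqrt t$ multiplies $p,p',r$ by $t$. By (ii), there is an $\varepsilon_0>0$ such that, eventually,
\begin{equation}
 \frac{(1-tr)^2-t^2pp'}{\sqrt{(1-tr+tp)(1-tr+tp')}}\ge\varepsilon_0\qquad\text{for all }0<t\le1 .
 \label{eq:predicted}
\end{equation}
Fix $\Lambda>1$ with $e^{-(\Lambda-1)/2}<\varepsilon_0$. The sequence $\Psi_2(S)=p+p'+2r+\sigma_a^{-2}$ is bounded, so $\Psi_4(S)\to0$. Put $L:=\Psi_4(S)^{-1/8}$. Then $L\to\infty$ and $\delta(S)\ge L^2$.

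Let $A_t$ be a standard Brownian motion in $\R^{N\times m}$ started at $S$, so that $A_1$ has the law of $A$. Define
\[
 J_t:=\int_0^t\Psi_2(A_s)\,ds,\qquad
 \zeta:=1\wedge\inf\{t:\ J_t=\Lambda\text{ or }\delta(A_t)=L\}.
\]
By It\^o's formula and Lemma~\ref{lem:laplacian}, the processes $e^{-CJ_t}\Psi_\ell(A_t)$, stopped at $\zeta$, are nonnegative supermartingales. Hence, for $\xi>0$,
\begin{equation}
 \Pr\Big\{\sup_{t\le\zeta}\Psi_\ell(A_t)\ge\xi\Big\}\le e^{C\Lambda}\Psi_\ell(S)/\xi .
 \label{eq:maximal}
\end{equation}
Taking $\ell=4$ and $\xi=L^{-4}$ shows that $\Pr\{\delta(A_\zeta)=L\}\to0$.

The process $e^{J_t/2}w(A_t)$ starts at one. Up to time $\zeta$, its drift and its quadratic variation are $O(L^{-2})$, again by Lemma~\ref{lem:laplacian}. Therefore
\begin{equation}
 \sup_{t\le\zeta}|w(A_t)-e^{-J_t/2}|\toP0 .
 \label{eq:tracking}
\end{equation}
If $\Pr\{J_\zeta=\Lambda\}\to0$, then $\zeta=1$ with probability tending to one, and \eqref{eq:tracking} gives (i).

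Suppose instead that $\Pr\{J_\zeta=\Lambda\}$ is bounded away from zero along a subsequence. By \eqref{eq:maximal}, the same is true after we also require $\sup_{t\le\zeta}\Psi_2(A_t)\le\xi$, for a large fixed $\xi$. On this event, the times $t<\zeta$ with $J_t\ge\Lambda-1$ form an interval of length at least $1/\xi$. Fubini's theorem gives deterministic times $t_*\in(0,1)$ for which
\[
 \Omega:=\{t_*<\zeta,\ J_{t_*}\ge\Lambda-1\}
\]
has probability bounded away from zero.

The matrix $A_*:=A_{t_*}/\sqrt{t_*}$ follows our model with signal $S/\sqrt{t_*}$. Its gap is at least $L$ on $\Omega$ and has variance at most four, so $\delta(A_*)\toP\infty$. By Lemma~\ref{lem:large-gap}, the variance of $w(A_*)=w(A_{t_*})$ tends to zero. Using \eqref{eq:tracking} on $\Omega$, we conclude that
\[
 e^{-\Lambda/2}-o(1)\le\E w(A_*)\le e^{-(\Lambda-1)/2}+o(1).
\]
The lower bound shows that $A_*$ satisfies (i). Lemma~\ref{lem:large-gap} then gives \eqref{eq:overlaps} for $A_*$, and \eqref{eq:predicted} yields $\E w(A_*)\ge\varepsilon_0-o(1)$. This contradicts the upper bound and the choice of $\Lambda$.
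\end{proof}

\subsection{When the noise is not Gaussian}

\begin{proof}[Proof of the converse statement in Theorem~\ref{thm:finite}]
Here $S$ and $Z$ are vectors in $\R^2$. Exclude $S=0$ and the countably many atoms of $-Z$. Then $\cE$ is the component of $A/\|A\|$ orthogonal to $S$, and $f(S):=\E\|S+Z\|$ has gradient $\E[A/\|A\|]$.

Suppose that, for every such $S$, \eqref{eq:main} holds with some constant. Letting $B\to0$ gives $\E\cE=0$, so $\nabla f(S)$ is parallel to $S$. Since $f$ is Lipschitz, it is invariant under every rotation $U$. Thus $\E\|S+UZ\|=\E\|S+Z\|$ for all $S$. For an independent copy $Z'$ of $Z$, it follows that
\[
 2\E\|Z-UZ'\|-\E\|Z-Z'\|-\E\|UZ-UZ'\|=0 .
\]
The left side is the energy distance between the laws of $Z$ and $UZ$, which vanishes only when they agree \cite{SR}. Hence $(Z_1+Z_2)/\sqrt2$ has the law of $Z_1$. Iterating and applying the central limit theorem shows that $Z_1$ is normal, a contradiction.
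\end{proof}

This argument uses the exact centering in \eqref{eq:main}. It leaves open whether approximate versions hold for other noise laws.

\subsection{Two further consequences}

Lemma~\ref{lem:convex} is not tied to the rectangular model. For symmetric matrices it gives constant one for every $k$.

\begin{corollary}
Let $S=\sum_i\theta_iu_iu_i^\top$ be a spectral decomposition of any real symmetric $N\times N$ matrix. Let $W:=(Z+Z^\top)/\sqrt2$, where $Z$ is $N\times N$ with independent standard normal entries. Let $\hat P$ be the projection onto the $k$ leading eigenvectors of $S+W$. For all real numbers $b_{ij}$,
\[
 \E\exp\Big\{\sum_{i<j}b_{ij}(\theta_i-\theta_j)\,u_i^\top\hat Pu_j\Big\}\le\exp\Big\{\frac12\sum_{i<j}b_{ij}^2\Big\}.
\]
\end{corollary}

\begin{proof}
Let $h(Z)$ be half the sum of the $k$ largest eigenvalues of $S+W$. It is convex, with gradient $\hat P/\sqrt2$ almost surely. Put $K:=\sum_{i<j}b_{ij}(u_ju_i^\top-u_iu_j^\top)$, $\cK M:=KM-MK$, and $X:=\cK\hat P/\sqrt2$. The matrix $X$ is symmetric, and $\hat P$ commutes with $S+W$. Therefore
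\[
 \ip ZX=\tfrac12\ip W{\cK\hat P}=\tfrac12\ip{\cK S}{\hat P}=\sum_{i<j}b_{ij}(\theta_i-\theta_j)\,u_i^\top\hat Pu_j .
\]
Also $\|X\|^2=\|(I-\hat P)K\hat P\|^2\le\|K\|^2/2=\sum_{i<j}b_{ij}^2$. Now apply \eqref{eq:convex}.
\end{proof}

In particular, if $\theta_1>\theta_j$, the leading eigenvector $\hat u$ satisfies
\[
 \Pr\Big\{|u_1^\top\hat u|\,|u_j^\top\hat u|>\frac t{\theta_1-\theta_j}\Big\}\le2e^{-t^2/2}.
\]
Zhong \cite[Section~2.2]{Zhong} asked whether the factor $\sqrt{\log N}$ can be removed from his bound for a given $j$. For this noise, the display removes it whenever $|u_1^\top\hat u|$ is bounded away from zero.

The last result shows that Anderson's asymptotic variance \cite{Anderson} for the leading principal component gives a bound at every sample size.

\begin{corollary}
Let $\Sigma=\sum_j\lambda_ju_ju_j^\top$ be positive definite, with $\lambda_1>\lambda_2\ge\dots\ge\lambda_N$. Let $A:=\Sigma^{1/2}Z$, and let $(\hat\lambda,\hat u)$ be the leading eigenpair of $AA^\top/m$, with $\alpha:=u_1^\top\hat u\ge0$. For deterministic nonzero $x\perp u_1$, put
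\[
 T_x:=\sqrt{\frac{m\hat\lambda}{\lambda_1}}\;x^\top\hat u,\qquad
 s_x^2:=\sum_{j\ge2}\frac{\lambda_1\lambda_j}{(\lambda_1-\lambda_j)^2}(x^\top u_j)^2 .
\]
Then, for all $N$ and $m$,
\[
 \E\exp\{\alpha T_x\}\le\exp\{s_x^2/2\}.
\]
Along any sequence of models and vectors $x$ with $m\to\infty$ and $\Pr\{\alpha\ge\varepsilon\}\to1$ for some $\varepsilon>0$, we have $T_x/s_x\xrightarrow{d}\mathcal N(0,1)$.
\end{corollary}

\begin{proof}
By scaling, assume that $\lambda_1=1$, and write $u=u_1$. Put
\[
 y:=\sum_{j\ge2}\frac{\lambda_j\,x^\top u_j}{1-\lambda_j}u_j,\qquad K:=yu^\top-uy^\top .
\]
Then $(\Sigma^{-1}-I)y=x$ and $\|y\|\le\|\Sigma^{-1/2}y\|=\|\Sigma^{-1/2}K\|_\op=s_x$. Apply Lemma~\ref{lem:convex} to $h(Z):=\sigma_1(\Sigma^{1/2}Z)$ and to the skew map $M\mapsto\Sigma^{-1/2}K\Sigma^{-1/2}M$. Here $X=\Sigma^{-1/2}K\hat u\hat v^\top$, where $\hat v$ is the leading right singular vector of $A$. Thus
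\[
 \ip ZX=\hat\sigma_1\,\hat u^\top\Sigma^{-1}K\hat u=\alpha T_x,\qquad
 \|X\|^2=\alpha^2s_x^2+(y^\top\hat u)^2\le s_x^2 .
\]
This proves the inequality.

For the limit, we first show that $\delta_1(A)\toP\infty$. The row $u^\top A$ is standard normal and independent of $(I-uu^\top)A$. Multiply this row by $e^{-t/\sqrt m}$ to obtain $A^{(t)}$. For $t\ge0$, the relative entropy of $A^{(t)}$ with respect to $A$ is at most $t^2$. For almost every $t$,
\[
 \frac d{dt}\log\sigma_1(A^{(t)})=-\frac{\alpha(A^{(t)})^2}{\sqrt m}.
\]
As in Lemma~\ref{lem:gap}, interlacing and \eqref{eq:entropy} give, for every fixed $T$,
\[
 \hat\sigma_2\le\sigma_1(A^{(T)})\le\hat\sigma_1\exp\{-(\varepsilon^2T-o_\Pr(1))/\sqrt m\}.
\]
Since $\hat\sigma_1\ge\|u^\top A\|=(1+o_\Pr(1))\sqrt m$, the gap is at least $\varepsilon^2T-o_\Pr(1)$. It therefore diverges.

Scale $x$ so that $s_x=1$, and take $\chi$ and $F$ as in the proof of Lemma~\ref{lem:large-gap}. The field $\chi X=\Sigma^{-1/2}KF(\Sigma^{1/2}Z)$ is bounded by one and is $3/L$-Lipschitz. Its derivative is similar to the derivative of $A\mapsto KF(A)$. Hence the determinant estimate in that proof applies, with $K_1=K$ and $K_2=0$. The reflection $I-2uu^\top$ preserves the law of $A$, so the argument there also gives $y^\top\hat u\toP0$. Along any subsequence on which $\E\alpha^2\to\tau^2$, where $\tau\ge\varepsilon$, Lemma~\ref{lem:normal} now gives $\alpha\toP\tau$ and $\alpha T_x\xrightarrow{d}\mathcal N(0,\tau^2)$. Dividing by $\alpha$ completes the proof.
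\end{proof}

\begin{thebibliography}{99}
\small
\bibitem{Agterberg} J.~Agterberg. Statistical inference for linear functions of eigenvectors with small eigengaps. arXiv:2308.02480.
\bibitem{ABB} R.~Allez, J.~Bun, and J.-P.~Bouchaud. The eigenvectors of Gaussian matrices with an external source. arXiv:1412.7108.
\bibitem{Anderson} T.~W.~Anderson. Asymptotic theory for principal component analysis. \emph{Ann. Math. Statist.} 34 (1963).
\bibitem{BDW} Z.~Bao, X.~Ding, and K.~Wang. Singular vector and singular subspace distribution for the matrix denoising model. \emph{Ann. Statist.} 49 (2021).
\bibitem{BZ} P.~C.~Bellec and C.-H.~Zhang. Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49 (2021).
\bibitem{BGN} F.~Benaych-Georges and R.~R.~Nadakuditi. The singular values and vectors of low rank perturbations of large rectangular random matrices. \emph{J. Multivariate Anal.} 111 (2012).
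\bibitem{Capitaine} M.~Capitaine. Limiting eigenvectors of outliers for spiked information-plus-noise type matrices. \emph{S\'eminaire de Probabilit\'es XLIX}, Springer, 2018.
\bibitem{DK} C.~Davis and W.~M.~Kahan. The rotation of eigenvectors by a perturbation. III. \emph{SIAM J. Numer. Anal.} 7 (1970).
\bibitem{DLH} T.~H.~Dinh, C.~T.~Le, and M.~T.~Ho. Spectral reduction of sample covariance matrices and applications to principal component analysis. arXiv:2612.16989.
\bibitem{KLN} V.~Koltchinskii, M.~L\"offler, and R.~Nickl. Efficient estimation of linear functionals of principal components. \emph{Ann. Statist.} 48 (2020).
\bibitem{KX} V.~Koltchinskii and D.~Xia. Perturbation of linear forms of singular vectors under Gaussian noise. \emph{High Dimensional Probability VII}, Birkh\"auser, 2016.
\bibitem{LM} P.~Lai and O.~Mangoubi. Singular subspace perturbation bounds via rectangular random matrix diffusions. arXiv:2406.02502.
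\bibitem{LCPC} G.~Li, C.~Cai, H.~V.~Poor, and Y.~Chen. Minimax estimation of linear functions of eigenvectors in the face of small eigen-gaps. arXiv:2104.03298.
\bibitem{LWW} F.~Liu, K.~Wang, and W.~Wang. Geometric bias in eigenspace perturbation under random heterogeneous noise. arXiv:2606.11263.
\bibitem{OVW} S.~O'Rourke, V.~Vu, and K.~Wang. Random perturbation of low rank matrices: improving classical bounds. \emph{Linear Algebra Appl.} 540 (2018).
\bibitem{Paul} D.~Paul. Asymptotics of sample eigenstructure for a large dimensional spiked covariance model. \emph{Statist. Sinica} 17 (2007).
\bibitem{SR} G.~J.~Sz\'ekely and M.~L.~Rizzo. Energy statistics: a class of statistics based on distances. \emph{J. Statist. Plann. Inference} 143 (2013).
\bibitem{Talagrand} M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.
\bibitem{TV} P.~Tran and V.~Vu. Davis--Kahan theorem under a moderate gap condition. arXiv:2510.22393.
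\bibitem{UZ} A.~S.~\"Ust\"unel and M.~Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
\bibitem{Vianna} G.~Vianna. An exact tail condition for the largest error in estimating a rank-one direction. arXiv:2609.05244.
\bibitem{Wedin} P.-\AA.~Wedin. Perturbation bounds in connection with singular value decomposition. \emph{BIT} 12 (1972).
\bibitem{Zhong} Y.~Zhong. Eigenvector under random perturbation: a nonasymptotic Rayleigh--Schr\"odinger theory. arXiv:1702.00139.
\end{thebibliography}

\end{document}
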